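# Density Shaping of Stationary Sequences with Application to Deconvolution and Transform Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

A single layer of $n$ sigmoidal units is applied to $n$ consecutive values of a real stationary sequence of finite variance and finite differential entropy rate. The weights are arbitrary, and each unit may have its own sigmoid. We show that if the divergence of the resulting density estimate can be made $o(n)$, then the sequence is the sum of a linear process (a two-sided filter driven by iid noise) and an independent sequence of zero Kolmogorov–Sinai entropy. When the second part is absent, as it is under strong mixing, linearity is necessary and sufficient. If the driving noise is not gaussian, all but $o(n)$ units of any such network act asymptotically as translates of one filter, and time-invariant filters also achieve vanishing divergence per sample. With gaussian noise, a non-ergodic example shows that networks can succeed where filters fail. For sequences without a zero-entropy part, we also determine exactly when hyperbolic tangent units, causal weights or orthogonal weights suffice.

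## 1 Introduction

Baram and Roth [1] estimate a density by maximizing the output entropy of a square layer of sigmoidal units. The same criterion underlies the infomax method of Bell and Sejnowski [2]. The network of [1] is named after the shaping filter of spectral estimation, and it is applied to windows of a stationary sequence. A network has far more freedom than a filter, however. Its weight matrix may be a Fourier transform, a wavelet transform or a matrix with no structure at all, and it may change with the length of the window. Does this freedom allow it to shape sequences that no filter can shape?

In this work we answer the question for long windows, assuming finite variance and finite entropy rate. The answer is no, unless the sequence is the sum of a gaussian process and a zero-entropy signal, and that exception does occur. Behind the answer is a structure theorem. If some linear transform of the window has components whose mutual information is $o(n)$, then the sequence is a linear process once its zero-entropy part is removed. We assume no ergodicity, higher moments or bounds on the weights.

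The closest earlier results start from an exact model or from time-invariant filters. Comon [3] deduced the identifiability of finitely many independent sources from the Darmois–Skitovich theorem. Donoho [4] studied minimum entropy deconvolution of a linear process, Cheng [5] proved that a non-gaussian linear representation is essentially unique, and Pham [6] developed mutual information criteria for filters. Bickel and Bühlmann [7] showed that limits of linear processes, in the sense of finite-dimensional distributions, can be very far from linear. So the structure theorem cannot be obtained merely by passing to a limit. In transform coding, Akyol and Rose [8] give an optimality condition in fixed dimension, and least dependent bases have been studied for particular processes [9], [10]. Ingrosso and Goldt [11] found that non-gaussian stationary inputs produce convolutional weights in a supervised network, and analyzed a single-neuron model. We know of no earlier characterization of the sequences that arbitrary transforms make asymptotically independent.

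Section 2 proves the structure theorem and describes the weights. Section 3 treats constrained networks. Two entropy lemmas are proved in the appendix.

## 2 Shaping a Stationary Sequence

Throughout, $(x_j)_{j\in\mathbb Z}$ is a real, strictly stationary sequence with zero mean and finite variance. We write $x^n=(x_1,\dots,x_n)^T$ and assume
$$\bar h=\lim h(x^n)/n=\inf h(x^n)/n>-\infty .$$
Here $h$ is differential entropy. Discrete entropy, mutual information and divergence are denoted by $H$, $I$ and $D$. Unmarked integrals are over the unit circle with normalized measure.

Let $u=Wx^n+t$, where $W$ is nonsingular with rows $w_i^T$. Let $y_i=G_i(u_i)$, where $G_i$ is a sigmoid with positive density $g_i$. The density estimate of [1] is $|\det W|\prod g_i(u_i)$, and its divergence from the true density is
$$-h(y)=\mathcal I(u)+\sum_i D(u_i\|g_i),\qquad \mathcal I(u)=\sum_i h(u_i)-h(u). \tag{1}$$
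The sum of divergences can be made arbitrarily small by the choice of sigmoids. The least divergence per unit is therefore
$$\delta=\lim_n \frac1n\inf_W \mathcal I(Wx^n).$$
The limit exists because $\inf_W[\sum h(u_i)-\log|\det W|]$ is subadditive.

For a nonzero finite filter $b$, put $b\cdot x=\sum b_kx_k$ and $\hat b(\lambda)=\sum b_ke^{\mathrm ik\lambda}$. The corresponding quantity for filters is
$$\delta_*=\inf_b\Big[h(b\cdot x)-\int\log|\hat b|\Big]-\bar h .$$
We have $0\le\delta\le\delta_*$. Indeed, take as rows of $W$ the translates of $b$ that fit in the window, together with $O(1)$ orthonormal rows orthogonal to them. The extra rows contribute entropy at most $O(\log n)$, and $n^{-1}\log|\det W|\to\int\log|\hat b|$ by Szegő's theorem, stated below.

Let $T$ be the shift and let $\Pi$ be the Pinsker $\sigma$-field of $x$. A finite-valued function $q$ of $x$ is $\Pi$-measurable exactly when the sequence $(q\circ T^j)$ has entropy rate zero. For every finite-valued $q$, the tail field of $(q\circ T^j)$ is contained in $\Pi$ [12]. Put
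$$z_j=E\{x_j\mid\Pi\},\qquad v_j=x_j-z_j .$$
We call $z$ the *zero-entropy part* of $x$. If $x$ is strongly mixing in Rosenblatt's sense, or is a stationary function of an iid sequence, then $\Pi$ is trivial and $z=0$.

A variable is *standardized* if it has mean 0 and variance 1. The sequence $v$ is *linear* if
$$v_j=\sum_{k\in\mathbb Z}c_k\zeta_{j+k},\qquad \sum c_k^2<\infty,\qquad \zeta_j\ \text{iid and standardized}. \tag{2}$$

**Theorem 1** *If $\delta=0$, then $v$ is linear and independent of $z$. Conversely, if $v$ is linear and the spectral measure of $z$ is singular, then $\delta=0$. In particular, when $z=0$, we have $\delta=0$ if and only if $x$ is linear.*

A limit holds *for most $i$* if it holds uniformly outside a set of $o(n)$ indices.

**Theorem 2** *Suppose that $\mathcal I(Wx^n)=o(n)$ for some matrices $W=W_n$, and that $\zeta_0$ in (2) is not gaussian. Then the rows of $W$ can be rescaled, and thresholds $t_i$ and permutations $\pi$ chosen, so that for most $i$*
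$$E(w_i^Tv^n-\zeta_{\pi(i)})^2\to0,\qquad w_i^Tz^n+t_i\to0\ \text{ in probability}. \tag{3}$$
*Moreover, $\delta_*=0$.*

### Preliminaries

Vectors and matrices below depend on $n$, and the probability space is enlarged when needed. We write $\operatorname{Av}_i=n^{-1}\sum_{i\le n}$ and $\|a\|^2=E|a|^2/n$. The notation $a\approx b$ means $\|a-b\|\to0$. We use the following facts.

**(F1)** (Marton [13].) If $\mu$ is a product law, any random vector $u$ can be coupled with $u'\sim\mu$ so that $\operatorname{Av}_iP(u_i\ne u_i')\le\sqrt{D(u\|\mu)/2n}$.

**(F2)** (Darmois–Skitovich [14].) Let two linear forms in two independent variables have all four coefficients nonzero. If the forms are independent, both variables are gaussian, possibly degenerate.

**(F3)** (Szegő [15].) Let $f$ be the density of the absolutely continuous part of a spectral measure. The variances of the finite linear prediction errors decrease to $\exp\int\log f$. Hence the $n\times n$ covariance matrices satisfy $n^{-1}\log\det\to\int\log f$.

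**(F4)** (Zamir–Feder [16].) If $\zeta$ is a finite vector of iid variables and $C$ has full row rank $n$, then $h(C\zeta)\ge nh(\zeta_0)+\frac12\log\det CC^T$.

**(F5)** Entropy is upper semicontinuous along sequences that converge in law and have bounded second moments. This follows from lower semicontinuity of the divergence from the density $\frac12e^{-|s|}$.

**(F6)** If the components of $a$ are orthonormal in $L^2$, those of $b$ are too, and $\operatorname{Av}_j\operatorname{dist}^2(a_j,\operatorname{span}b)\to0$, then $a\approx Ob$ for orthogonal matrices $O$. Indeed, the singular values of $E\{ab^T\}$ lie in $[0,1]$ and their squares sum to $n-o(n)$, so its polar factor works.

A *noise* is a vector $\xi$ with independent standardized components such that
$$\psi(K)=\sup_n\operatorname{Av}_iE\{\xi_i^2;\ |\xi_i|>K\}\to0\quad\text{as }K\to\infty .$$
Let $\|a\|$ be bounded. We call $a$ *compressible* if $a\approx a'$ for some discrete $a'$ with $H(a')=o(n)$. We call it *incompressible* if $E\{a\mid F\}\approx0$ for every discrete $F$ with $H(F)=o(n)$.

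Both classes are closed under sums and under deterministic matrices of bounded operator norm. A vector in both classes satisfies $a\approx0$, since
$$\|a\|^2=n^{-1}E\big\{a'^TE\{a\mid a'\}\big\}+o(1)\to0 .$$

**Lemma 1** *For each noise $\xi$ there is a nondecreasing function $\omega$, with $\omega(0+)=0$, having the following property. For every discrete $F$ there is a copy $\xi'$ of $\xi$, independent of $F$, with $\|\xi-\xi'\|\le\omega(I(\xi;F)/n)$. In particular, $\xi$ is incompressible.*

**Lemma 2**

*(a) The vector $z^n$ is compressible and $v^n$ is incompressible.*

*(b) The sequence $v$ has a spectral density $f$, and $\bar h\le\frac12\int\log(2\pi ef)$. Hence $\log f$ is integrable.*

*(c) Let $\|r\|$ be bounded. Suppose $r$ lies in the span of a deterministic vector and of those columns of a deterministic $n\times n$ matrix indexed by a random set $S$, where $E|S|=o(n)$. Then $r$ is compressible.*

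*(d) Every iid sequence of the form $(\zeta_0\circ T^j)$ is independent of $\Pi$.*

Let $\mathcal H$ be the closed linear span of the $v_j$. If (2) holds, then $|\hat c|^2=f>0$ almost everywhere. Thus $\zeta_j=\zeta_0\circ T^j\in\mathcal H$, and $v$ is independent of $z$ by (d).

### Approximation by a noise

The variance of $u_i$ may come mainly from rare events, which $\mathcal I(u)$ hardly detects. We therefore normalize by prediction errors.

**Lemma 3** *Suppose $\mathcal I(Wx^n)=o(n)$. After passing to a subsequence, rescaling the rows of $W$ and choosing $t$, we can couple $u=Wx^n+t$ with a noise $\xi$ so that $\operatorname{Av}_iP(u_i\ne\xi_i)\to0$. Furthermore, let $\tau_i^2$ be the error variance of the best affine predictor $\ell_i$ of $u_i$ from $u_1,\dots,u_{i-1}$. Then $\operatorname{Av}_i\tau_i^{-2}\le1+o(1)$, and $\tau_i=O(1)$ for at least half of the indices.*

**Proof** Scale the rows first so that $\tau_i=1$. The numbers $I_i=I(u_i;u_1,\dots,u_{i-1})$ sum to $\mathcal I(u)$. Choose $K_n\to\infty$ with $K_n^2\operatorname{Av}\sqrt{I_i}\to0$.

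By Pinsker's inequality, $\min((u_i-\ell_i)^2,K_n^2)$ has mean at most $1+K_n^2\sqrt{I_i}$ under the product of the laws of $u_i$ and $\ell_i$. The same bound then holds with some constant in place of $\ell_i$. Absorbing these constants in $t$ gives
$$\operatorname{Av}_iE\min(u_i^2,K_n^2)\le1+o(1).$$
Along a subsequence, the average $\nu_n$ of the laws of the $u_i$ converges to a law $\nu$ with second moment at most 1. Choose $L_n\to\infty$ so slowly that $\int\min(s^2,L_n^2)\,d\nu_n\to\int s^2d\nu$.

By (F1), couple $u$ with a vector having the same marginals and independent components. Clip these components to $[-L_n,L_n]$. Their average law converges to $\nu$ together with its second moment, so the square of a uniformly chosen component is uniformly integrable. This remains true after centering, which subtracts a conditional expectation given the index.

Call the centered variables $\xi_i^\circ$, and shift $t$ by the same constants. Then $\operatorname{Av}P(u_i\ne\xi_i^\circ)\to0$, and the variances $\sigma_i^2$ of the $\xi_i^\circ$ satisfy $\operatorname{Av}\sigma_i^2\le1+o(1)$.

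We next show that few $\sigma_i$ are small. Put $h_i=h(u_i\mid u_1,\dots,u_{i-1})\le\frac12\log2\pi e$. Since $\det\operatorname{cov}(u)=1$,
$$\sum h_i=h(x^n)-\tfrac12\log\det\operatorname{cov}(x^n)\ge n\big(\bar h-\tfrac12\log Ex_0^2\big). \tag{4}$$
So the fraction of indices with $h_i<-L$ is $O(1/L)$.

Let $\epsilon<1/2$ and $p=P(|u_i|>\epsilon)$. Conditioning on whether this event occurs, and using $E(u_i-\ell_i)^2=1$, we get
$$h_i\le\log2+(1-p)\log2\epsilon+\tfrac p2\log(2\pi e/p).$$
If $\sigma_i<\epsilon/2$ and $P(u_i\ne\xi_i^\circ)\le1/4$, then $p\le1/2$, and so $h_i\le\frac12\log\epsilon+O(1)$. The fraction of indices with $\sigma_i<\epsilon/2$ is therefore at most $O(1/\log(1/\epsilon))+o(1)$.

Now divide $u_i$ and $\xi_i^\circ$ by $\sigma_i$, and call the latter $\xi_i$. For the $o(n)$ indices with $\sigma_i=0$, leave $u_i$ unchanged and let $\xi_i$ be an independent standard gaussian. The preceding bound shows that uniform integrability is preserved. The new $\tau_i$ equals $1/\sigma_i$, or 1 at the exceptional indices, which gives the last two assertions. ∎

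**Lemma 4** *Let $\xi$ be as in Lemma 3, and let $\eta_j=\eta_0\circ T^j$ be an orthonormal sequence in $\mathcal H$. Then $\eta^n\approx O\xi$ for orthogonal matrices $O$.*

**Proof** Put $A=W^{-1}$ and fix $K$. Let $M$ be the symmetric contraction that multiplies each left singular vector of $A$, with singular value $s$, by $\min(1,K/s)$. Then $MA$ has operator norm at most $K$. The vector
$$Mx^n-MA\xi=MA(u-\xi)-MAt$$
has bounded norm, by the left side. It is compressible, by the right side and Lemma 2(c). Subtracting $Mz^n$, we find that $Mv^n-MA\xi$ is compressible. It is also incompressible, so $Mv^n\approx MA\xi$.

Let $k$ be the number of singular values of $A$ above $K$, which is the rank of $\mathrm{Id}-M$. Then
$$kK^2/n\le\|MA\xi\|^2\le Ev_0^2+o(1).$$
Since $f\le K+(f-K)^+$, every contraction $N$ of rank $k$ satisfies
$$\|Nv^n\|^2\le Kk/n+\int(f-K)^+ . \tag{5}$$
Consequently,
$$\limsup\|v^n-MA\xi\|^2\le Ev_0^2/K+\int(f-K)^+ .$$
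Letting $K\to\infty$ gives $\operatorname{Av}_j\operatorname{dist}^2(v_j,\operatorname{span}\xi)\to0$. The same holds for $\eta$, because $\eta_0$ is an $L^2$ limit of finite combinations of the $v_j$. Now apply (F6). ∎

### Localization

Let $\gamma_i\le2$ be the quadratic Wasserstein distance from the law of $\xi_i$ to the standard gaussian law. The next lemma says that, on average, a non-gaussian source cannot be spread over nearly independent blocks.

**Lemma 5** *For each noise $\xi$ and each $\epsilon>0$ there is $\theta>0$, independent of $n$, with the following property. Let $O$ be orthogonal with columns $a_i$, and partition $\{1,\dots,n\}$ into blocks $B$. If a discrete vector $q$ of finite entropy satisfies*
$$\|q-O\xi\|\le\theta,\qquad \sum_BH(q_B)-H(q)\le\theta n,$$
*then $\operatorname{Av}_i\gamma_i\big(1-\max_B|a_{i,B}|^2\big)\le\epsilon$. Here the subscript $B$ denotes restriction to $B$.*

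**Proof** For a pair of variables, define through their characteristic functions
$$d(\alpha,\beta)=\iint_{\mathbb R^2}|\phi_{\alpha,\beta}(s,s')-\phi_\alpha(s)\phi_\beta(s')|\,e^{-s^2-s'^2}ds\,ds' .$$
This vanishes exactly for independent pairs. It is continuous in law and Lipschitz under $L^2$ perturbations.

Let $P$ be the coordinate projection onto a union of blocks, and put
$$Q=\mathrm{Id}-P,\qquad \alpha=O^TPO\xi,\qquad \beta=O^TQO\xi .$$
Given $Pq$, draw $F$ from the conditional law of $Qq$, independently of everything else. Then $I(\xi;F)\le I(Pq;Qq)\le\theta n$. Take $\xi'$ from Lemma 1.

The pair $(\alpha,\beta)$ is within $\theta$ of $(O^TPq,O^TQq)$, which has the law of $(O^TPq,O^TF)$. This pair is in turn within $\theta+\omega(\theta)$ of the independent pair $(O^TPO\xi',O^TF)$. Hence, for an absolute constant $C_0$,
$$\operatorname{Av}_i d(\alpha_i,\beta_i)\le C_0(\theta+\omega(\theta)). \tag{6}$$

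On the other hand, with $p_i=|Pa_i|^2$,
$$\alpha_i=p_i\xi_i+r_i,\qquad\beta_i=(1-p_i)\xi_i-r_i,$$
where $r_i$ is independent of $\xi_i$ and $Er_i^2\le1$.

Put $\epsilon'=\epsilon/12$ and choose $K_k$ with $\psi(K_k)\le\epsilon'4^{-k}$. Let $\mathcal K$ be the set of standardized laws whose second moment outside $[-K_k,K_k]$ is at most $2^{-k}$ for every $k\ge1$. This set is compact in the Wasserstein metric. By Markov's inequality, it contains the law of $\xi_i$ for all but $\epsilon'n$ indices.

There is $\kappa>0$, depending only on $\mathcal K$ and $\epsilon'$, such that $d(\alpha_i,\beta_i)\ge\kappa$ whenever the law of $\xi_i$ is in $\mathcal K$, $\gamma_i\ge\epsilon'$ and $p_i(1-p_i)\ge\epsilon'$. Otherwise a limit of triples $(\xi_i,r_i,p_i)$ would contradict (F2). For small $\theta$, (6) therefore gives
$$\operatorname{Av}_i\gamma_ip_i(1-p_i)\le3\epsilon'$$
for every union of blocks.

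Finally, include each block in the union independently with probability $1/2$. The mean of $p_i(1-p_i)$ is
$$\tfrac14\Big(1-\sum_B|a_{i,B}|^4\Big)\ge\tfrac14\Big(1-\max_B|a_{i,B}|^2\Big),$$
and the lemma follows. ∎

### Proof of Theorem 1

Suppose $\delta=0$. Let $\eta$ be obtained from $v$ by the filter $f^{-1/2}$, so that $(\eta_j)$ is an orthonormal basis of $\mathcal H$. By Lemmas 3 and 4, $e=\eta^n-O\xi\approx0$ along a subsequence.

If $\operatorname{Av}\gamma_i\to0$, coupling component by component gives $\xi\approx\Gamma$ for a standard gaussian vector $\Gamma$. Then $\eta^n\approx O\Gamma$, and $O\Gamma$ is also standard gaussian. By stationarity, every finite block of $\eta$ is standard gaussian, and $v$ is linear.

Otherwise, along a subsequence, at least $\rho n$ indices have $\gamma_i\ge\rho$, for some $\rho>0$. Call a standardized element of $\mathcal H$ *isolated* if it is not gaussian and is independent of the $\sigma$-field generated by its orthogonal complement in $\mathcal H$.

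*Step 1: many columns are localized.* Given $\theta$, choose a finite-valued $q_j=q(\eta_j)$ within $\theta/2$ of $\eta_j$ in $L^2$. Then choose $m$ so that $H(q^m)/m$ exceeds the entropy rate of $q$ by less than $\theta/2$. For large $n$, the hypotheses of Lemma 5 hold for consecutive blocks of length $m$, the last possibly shorter.

Apply this with $\epsilon=\rho^24^{-k}/2$ for $k=1,2,\dots$, obtaining lengths $m_k$. By Markov's inequality there are $k_n\to\infty$ and sets $\mathcal S$ of at least $\rho n/2$ indices with the following property. For $i\in\mathcal S$ we have $\gamma_i\ge\rho$, and for each $k\le k_n$ some interval of length $m_k$ carries at least $1-2^{-k}$ of $|a_i|^2$.

Let $j(i)$ be the position of an entry of $a_i$ of largest modulus. For $i\in\mathcal S$, the square of this entry is at least $1/(2m_1)$. The rows of $O$ are unit vectors, so $j(\cdot)$ is at most $2m_1$-to-one on $\mathcal S$. Also, if $k\le k_n$ and $2^{-k}<1/(2m_1)$, the interval above contains $j(i)$. Hence
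$$\sum_{|l|>m_k}a_{i,\,j(i)+l}^2\le2^{-k}. \tag{7}$$

*Step 2: an isolated element exists.* Put $\bar e_j=Ee_j^2$ for $1\le j\le n$, and $\bar e_j=1$ otherwise. The average over $i\in\mathcal S$ of
$$E(a_i^Te)^2+\sum_l2^{-|l|}\bar e_{j(i)+l}$$
tends to zero, since $O$ is orthogonal and $j(\cdot)$ has bounded multiplicity. For each $n$ choose $i\in\mathcal S$ minimizing this expression, and write $j=j(i)$.

By (7), the recentered columns $(a_{i,j+l})_l$, extended by zero, have a subsequence converging in $\ell^2(\mathbb Z)$ to a unit vector $a$. Put $\zeta_0=\sum a_l\eta_l$.

The variable $\xi_i$ is independent of the vector $O\xi-a_i\xi_i$. By the choice of $i$, for each fixed $L$,
$$\Big(\xi_i,\ \big((O\xi)_{j+l}-a_{i,j+l}\xi_i\big)_{|l|\le L}\Big)$$
differs by $o(1)$ in $L^2$ from
$$\Big(a_i^T\eta^n,\ \big(\eta_{j+l}-a_{i,j+l}\,a_i^T\eta^n\big)_{|l|\le L}\Big).$$
By stationarity, the latter converges in Wasserstein distance to $\big(\zeta_0,(\eta_l-a_l\zeta_0)_{|l|\le L}\big)$. So $\zeta_0$ is independent of the family $(\eta_l-a_l\zeta_0)_l$, which spans its orthogonal complement. Since $\gamma_i\ge\rho$, it is not gaussian. Thus $\zeta_0$ is isolated.

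*Step 3: its translates are the driving noise.* Two isolated elements are either orthogonal or equal up to sign. Otherwise we could write them as $\zeta$ and $\zeta\cos\varphi+\chi\sin\varphi$, where $\chi$ is a unit vector orthogonal to $\zeta$ and both coefficients are nonzero. Then $\zeta$ and $\chi$ are independent, and the second element is independent of $\zeta\sin\varphi-\chi\cos\varphi$. This contradicts (F2).

Every $\zeta_j=\zeta_0\circ T^j$ is isolated, and a nonzero $\ell^2$ sequence cannot equal a nontrivial translate of itself up to sign. The $\zeta_j$ are therefore orthonormal. Each is independent of all the others jointly, so they are iid. Orthonormality of the translates of $a$ means that $|\hat a|=1$ almost everywhere, so the $\zeta_j$ span $\mathcal H$. Expanding $v_0$ in this basis gives (2). Independence of $z$ was noted after Lemma 2.

*The converse.* Let $v$ be linear. Condition on $z$ and on the $\zeta_k$ with $|k|>m$, apply (F4), and let $m\to\infty$. This gives
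$$h(x^n)\ge nh(\zeta_0)+\tfrac12\log\det\operatorname{cov}(v^n).$$
By (F3), whatever the spectrum of $z$,
$$\bar h\ge h(\zeta_0)+\int\log|\hat c| . \tag{8}$$

If $z$ has singular spectrum, a spectral projection separates it from $v$. So $\zeta_0$ is in the closed linear span of $x$. By (F6) there are matrices $W$ such that $u=Wx^n$ has orthonormal components and $u\approx\zeta^n$.

For any such $u$, concavity of entropy and (F5) give $\limsup\operatorname{Av}h(u_i)\le h(\zeta_0)$. In particular, $h(\zeta_0)$ is finite, by the bound in (4). Also, by (8) and (F3),
$$h(u)=h(x^n)-\tfrac12\log\det\operatorname{cov}(x^n)\ge nh(\zeta_0)-o(n). \tag{9}$$
Hence $\mathcal I(u)=o(n)$. ∎

**Example 1:** Suppose $z=0$ and the law of $x$ is unchanged when the sign of any one term is reversed, as in volatility models with symmetric errors. Then $\delta>0$ unless $x$ is iid.

To see this, suppose $\delta=0$ and $Ex_0^2=1$. The sequence is uncorrelated, which settles the gaussian case. Otherwise $\zeta_0=\sum a_lx_l$ is isolated, and it remains isolated when the sign of $a_k$ is reversed. Step 3 gives $1-2a_k^2\in\{0,\pm1\}$, so $a$ has one or two nonzero entries. Two are incompatible with $|\hat a|=1$, so $x$ is iid.

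### Application to deconvolution

**Proof of Theorem 2** Take $u$ and $\xi$ from Lemma 3. Lemma 4, with $\eta=\zeta$, gives $\xi\approx O^T\zeta^n$. Apply Lemma 5 with the roles reversed: the noise is $\zeta^n$, the matrix is $O^T$, the blocks are single indices, and $q$ is $\xi$ rounded to a fine grid. Since $\zeta_0$ is not gaussian,
$$\operatorname{Av}_j\big(1-\max_iO_{ji}^2\big)\to0 .$$
So $O$ is within $o(\sqrt n)$ of a signed permutation matrix in Frobenius norm. Absorb the signs in $u$ and $\xi$. Then, for most $i$, we have $\xi_i-\zeta_{\pi(i)}\to0$ in $L^2$ and $u_i-\zeta_{\pi(i)}\to0$ in probability.

The last difference is the sum of two independent variables,
$$w_i^Tv^n-\zeta_{\pi(i)}=\sum\beta_k\zeta_k\qquad\text{and}\qquad w_i^Tz^n+t_i .$$
The characteristic function of the first must therefore tend to 1 in modulus, uniformly on bounded intervals. Choose $s_0>0$ so that $|\phi_{\zeta_0}(s)|\le e^{-s^2/4}$ for $|s|\le s_0$. At $s=s_0/\max(1,|\beta|)$, that modulus is at most $\exp(-s_0^2\min(1,|\beta|^2)/4)$. Thus $|\beta|\to0$, and (3) follows along our subsequence.

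The argument applies within any subsequence. So the infimum, over scalings, thresholds and permutations, of
$$\operatorname{Av}_i\Big[\min\big(1,E(w_i^Tv^n-\zeta_{\pi(i)})^2\big)+E\min\big(1,|w_i^Tz^n+t_i|\big)\Big]$$
tends to zero along the full sequence. This proves (3).

It remains to construct filters. Along the subsequence, choose one index $i$ for each $n$ so that (3) holds, $I_i\to0$ and $\tau_i=O(1)$. Translating by $\pi(i)$, we obtain finite filters $b$, variables $U=b\cdot x+\text{const}$ and variables $\ell$ such that
$$U\to\zeta_0\ \text{in probability},\qquad\hat b\hat c\to1\ \text{in }L^2,\qquad I(U;\ell)\to0,\qquad E(U-\ell)^2=O(1).$$

Let $\chi$ be the indicator of $|U-\zeta_0|>1$, and put $F=\lfloor U\rfloor\chi$. Then $U-F\to\zeta_0$ in $L^2$, and
$$H(F)\le I(U;\ell)+2H(\chi)+H(F-\lfloor\ell\rfloor\chi)\to0 .$$
The last term tends to zero because it is the entropy of an integer variable whose mean absolute value tends to zero. By (F5), whenever $\epsilon\to0$,
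$$h(b\cdot x+\epsilon x_0)\le h(U-F+\epsilon x_0)+H(F)\le h(\zeta_0)+o(1). \tag{10}$$

We choose $\epsilon$ to control the logarithmic integral. Put $\epsilon_n=\|\hat b\hat c-1\|_{L^2}+1/n$. The set where $|\hat b\hat c-1|>1/2$ or $\epsilon_n|\hat c|>1/4$ has measure $O(\epsilon_n^2)$. Off this set, for $0\le\epsilon\le\epsilon_n$,
$$\log|(\hat b+\epsilon)\hat c|\ge-2|(\hat b+\epsilon)\hat c-1| .$$
On the set, the average of the left side over $\epsilon\in[0,\epsilon_n]$ is at least $\log|\hat c|+\log\epsilon_n-2$. Since $\log|\hat c|$ is integrable, some $\epsilon\in[0,\epsilon_n]$ satisfies
$$\int\log|\hat b+\epsilon|\ge-\int\log|\hat c|-o(1).$$
Together with (10) and (8), this gives $\delta_*\le0$. ∎

**Corollary** *We have $\delta=0$ if and only if $\delta_*=0$, except possibly when $v$ is gaussian and the spectral measure of $z$ is not singular.*

**Proof** Since $\delta\le\delta_*$, Theorems 1 and 2 leave only the case of gaussian $v$ and singular spectrum of $z$. The prediction error filters $b$ of $x$ have $\int\log|\hat b|\ge0$, by Jensen's formula. By (F3) and (8),
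$$\limsup h(b\cdot x)\le\tfrac12\int\log(2\pi ef)\le\bar h .$$
So $\delta_*=0$. ∎

**Example 2:** Consider a tone of unknown frequency in white noise,
$$x_j=\zeta_j+\cos(\lambda j+\varphi).$$
Here $\zeta$ is iid and standardized, with finite entropy, and $(\lambda,\varphi)$ is independent of $\zeta$ and uniform on $[0,2\pi)^2$. The tone is uncorrelated. It is compressible, as one sees by rounding $\lambda$ and $\varphi$ to precision $n^{-2}$. So $v^n-\zeta^n$ is both compressible and incompressible. By stationarity, $v=\zeta$ and $z$ is the tone.

*If $\zeta_0$ is not gaussian, then $\delta>0$.* Otherwise the first part of (3) makes most rows $w_i$ approach coordinate vectors. Then $w_i^Tz^n-z_{\pi(i)}\to0$ in $L^2$, which contradicts the second part.

*If $\zeta_0$ is gaussian, then $\delta=0<\delta_*$.* Let $W$ be the real orthogonal Fourier matrix. The coefficients of the tone are $O(n^{-1/4})$ at all frequencies farther than $n^{-1/4}$ from $\pm\lambda$. So the average law of the $u_i$ tends to the standard gaussian. Since $h(u)\ge h(\zeta^n)$, (F5) gives $\delta=0$.

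For filters, normalize $\sum b_k^2=1$ and put $R=|\hat b(\lambda)|$, so that $ER^2=1$. Lemma 2(b) and (8) give $\bar h=\frac12\log2\pi e$. The filter criterion then equals
$$I(\zeta_0+R\cos\varphi;\ R\cos\varphi)+\tfrac12E\{R^2-1-\log R^2\}.$$
Both terms are nonnegative. If the second tends to zero, then $R\to1$ in probability. By lower semicontinuity, the first then has lower limit at least $I(\zeta_0+\cos\varphi;\cos\varphi)>0$.

## 3 Constrained Networks

Three restrictions are of particular interest. The first fixes the sigmoid $G=\frac12(1+\tanh)$ used in [1]. The second makes $W$ lower triangular, which imposes at every time step the connectivity constraint behind the linear predictor of [1]. The third makes $W$ orthogonal, as in transform coding.

**Theorem 3** *Suppose $z=0$.*

*(a) With $G_i=\frac12(1+\tanh)$, the divergence (1) can be made $o(n)$ if and only if $x$ is linear with logistic driving noise.*

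*(b) There are lower triangular $W$ with $\mathcal I(Wx^n)=o(n)$ if and only if the linear innovations of $x$ are iid.*

*(c) There are orthogonal $W$ with $\mathcal I(Wx^n)=o(n)$ if and only if $x$ is gaussian, or $x$ is linear and uncorrelated.*

**Proof** In each necessity argument, $x$ is linear by Theorem 1.

(a) By (1), the law of $u_i$ tends, for most $i$, to the logistic law with density $g=G'$. Along a subsequence, Lemma 3 shows that an affine image of $u_i$ equals $\xi_i$ with probability tending to 1, for most $i$.

The law of $\xi_i$ tends to that of $\zeta_0$ for most $i$. In the non-gaussian case this was shown, after a change of signs, in the proof of Theorem 2. In the gaussian case it follows from $\xi\approx O^T\zeta^n$. By the convergence of types theorem, $\zeta_0$ is logistic.

Conversely, let $\kappa\zeta_0$ have density $g$, and take $u$ as in (9). Since $\log g$ is Lipschitz, the divergence $-h(\kappa u)-\sum E\log g(\kappa u_i)$ is $o(n)$.

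(b) Let $\varepsilon_i$ be the standardized error of the linear prediction of $x_i$ from its whole past. Let $\varepsilon_i'$ be the standardized error of prediction from $x_1,\dots,x_{i-1}$. Then $\varepsilon'^n\approx\varepsilon^n$.

By Lemma 2(b), $x$ is a moving average of $\varepsilon$. If $\varepsilon$ is iid, the converse part of Theorem 1 applies with $\zeta=\varepsilon$ and $u=\varepsilon'^n$, which is a triangular transform.

For necessity, the gaussian case is immediate. In the other case, use the normalization of Lemma 3. By (3), $\tau_i^2\le\operatorname{var}u_i\to1$ for most $i$. Since $\operatorname{Av}\tau_i^{-2}\le1+o(1)$, it follows that $\tau_i\to1$ for most $i$. So $w_i^Tx^n$ is close in $L^2$ to its standardized prediction error, which for triangular $W$ is $\pm\varepsilon_i'$. Hence $\varepsilon^n\approx(\pm\zeta_{\pi(i)})_{i\le n}$. By stationarity, each finite block of $\varepsilon$ is a limit in law of vectors with independent components. Thus $\varepsilon$ is iid.

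(c) For gaussian $x$, diagonalize the covariance. For linear uncorrelated $x$, the matrix used in (9) is a multiple of an orthogonal one.

Conversely, let $W$ be orthogonal and let $x$ be non-gaussian. Let $s_i$ be the standard deviation of $w_i^Tx^n$. Apply Theorem 2 to most rows, and (5) to the remaining $o(n)$ rows. This gives
$$Wx^n\approx(\pm s_i\zeta_{\pi(i)})_{i\le n}.$$
So $x^n\approx C'\zeta^n$, where $C'$ has orthogonal columns. The matrix $C=E\{x^n(\zeta^n)^T\}=(c_{k-j})_{j,k}$ is then within $o(\sqrt n)$ of $C'$ in Frobenius norm.

Fix $l\ne0$. The inner product of columns $k$ and $k+l$ of $C$, averaged over $k$, tends to $Ex_0x_l$. The corresponding average for $C'$ is zero. By the Cauchy–Schwarz inequality, $Ex_0x_l=0$. ∎

### Application to transform coding

In the limit of fine uniform quantization, $\mathcal I(Wx^n)/n$ is the extra rate per sample paid for entropy coding the coefficients separately rather than jointly. Under our standing assumptions and $z=0$, Theorem 3(c) identifies the sources for which orthogonal transforms of growing length remove this penalty. They are the gaussian sources and the outputs of all-pass filters driven by iid noise.

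For every other such source, the penalty stays bounded away from zero at large block lengths, since the limit over orthogonal matrices again exists by subadditivity. This includes every such source that is both correlated and non-gaussian.

## 4 Conclusion

For stationary sequences of finite variance and finite entropy rate with no zero-entropy part, long shaping networks and shaping filters become exact on the same class, the linear processes. A zero-entropy part can give the network a larger reach, but only in gaussian noise.

We have not characterized the zero-entropy signals for which this happens, and we do not know whether an ergodic sequence can have $\delta=0<\delta_*$. The proofs use compactness and give no explicit lower bound when $\delta>0$. They concern the attainable divergence, and say nothing about the convergence of a training algorithm.

## Appendix: Proofs of the Entropy Lemmas

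Lemma 1 is a quadratic form of the property known in ergodic theory as extremality, and parts of Lemma 2 are classical [12]. We include proofs for completeness.

**Proof of Lemma 1** Apply (F1) to the conditional law of $\xi$ given each value of $F$. By Jensen's inequality, this gives a copy $\xi'$ independent of $F$ with
$$\operatorname{Av}P(\xi_i\ne\xi_i')\le\sqrt{\theta/2},\qquad\theta=I(\xi;F)/n .$$
Since $(\xi_i-\xi_i')^2\le2(\xi_i^2+\xi_i'^2)1_{\xi_i\ne\xi_i'}$, we may take
$$\omega(\theta)^2=\inf_K\big[4K^2\sqrt{\theta/2}+4\psi(K)\big].$$
Incompressibility follows from $E\{\xi\mid F\}=E\{\xi-\xi'\mid F\}$. ∎

**Proof of Lemma 2** (a) Approximate $z_0$ in $L^2$ by finite-valued $\Pi$-measurable variables. Each generates a sequence of entropy rate zero. Refining the approximation slowly with $n$ shows that $z^n$ is compressible.

Next let $q_0$ be a finite-valued function of $x$ within $\epsilon$ of $v_0$ in $L^2$, with $|q_0|\le K$. Put $q_j=q_0\circ T^j$ and $\mathcal G_j=\sigma(q_k:k\le j)$. Since $\mathcal G_{-\infty}\subset\Pi$, the $L^2$ norm of $E\{q_0\mid\mathcal G_{-\infty}\}$ is at most $\epsilon$. So that of $E\{q_0\mid\mathcal G_{-m}\}$ is at most $2\epsilon$ for some $m$. For discrete $F$,
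$$\sum_{j=1}^nI(F;q_j\mid\mathcal G_{j-m})\le\sum_{j=1}^n\big[H(F\mid\mathcal G_{j-m})-H(F\mid\mathcal G_j)\big]\le mH(F).$$
By Pinsker's inequality,
$$E\big(E\{q_j\mid F,\mathcal G_{j-m}\}-E\{q_j\mid\mathcal G_{j-m}\}\big)^2\le2K^2I(F;q_j\mid\mathcal G_{j-m}).$$
If $H(F)=o(n)$, it follows that $\limsup\|E\{v^n\mid F\}\|\le3\epsilon$. Since $\epsilon$ is arbitrary, $v^n$ is incompressible.

(b) The variable $q_0-E\{q_0\mid\mathcal G_{-\infty}\}$ is within $2\epsilon$ of $v_0$. It is the sum of the differences $E\{q_0\mid\mathcal G_{-k}\}-E\{q_0\mid\mathcal G_{-k-1}\}$, each of which has orthogonal translates. The variables with absolutely continuous spectral measure form a closed subspace, so $v$ has a spectral density $f$.

Take $z'\approx z^n$ with $H(z')=o(n)$. Then $h(x^n)\le h(x^n-z')+o(n)$ and $x^n-z'\approx v^n$. Bound the last entropy by the cross-entropy with the centered gaussian law of covariance $\operatorname{cov}(v^n)+\epsilon\,\mathrm{Id}$. By (F3), $\bar h\le\frac12\int\log(2\pi e(f+\epsilon))$. Now let $\epsilon\to0$.

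(c) For each value of $S$, fix an orthonormal basis of the corresponding span, whose dimension is $k\le|S|+1$. Round the coordinates of $r$ in this basis to integers, obtaining $r'$. Then $|r-r'|^2\le k/4$, so $r\approx r'$.

Concavity of the binary entropy gives $H(S)=o(n)$. Comparing each integer coordinate with the law proportional to $e^{-|j|}$, we get
$$H(r'\mid S)\le E\{2k+\sqrt k\,|r|\}\le2Ek+\sqrt{Ek\cdot E|r|^2}=o(n).$$

(d) Let $\alpha$ be a finite-valued function of $m$ consecutive $\zeta_j$, and let $\beta$ be finite-valued and $\Pi$-measurable. Put $\alpha_k=\alpha\circ T^{km}$ and $\beta_k=\beta\circ T^{km}$. The $\alpha_k$ are independent, so
$$nI(\alpha;\beta)\le I(\alpha^n;\beta^n)\le H(\beta^n)=o(n).$$
Hence $\alpha$ and $\beta$ are independent. ∎
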